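# Labels Are Worth Only a Constant Factor in Multi-task Learning on Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task clustering borrows information across Gaussian mixture models (GMMs) whose discriminant coefficients are related. Its theory has been developed for one notion of relatedness at a time. We prove that, for every notion of relatedness, unlabeled data estimate the discriminants as well as labeled data do, up to constant factors in the sample size and in the minimax risk. The common rate is determined by the local entropy of the discriminant coefficients alone. The number of clusters and their separation are of constant order. Covariance matrices may differ across clusters and tasks, the cluster numbers may be unknown and unequal, and every task may be far smaller than the dimension. The estimator contrasts triples of observations with their reflections through the centroid. This eliminates the nuisance parameters exactly, and we show that it keeps a dimension-free fraction of the information. We deduce sharp mis-clustering rates with outlier tasks and unequal covariances, and give a polynomial-time version that starts from a rough initialization. In transfer learning, by contrast, labels can be worth an unbounded factor.

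*Keywords: Multi-task learning, unsupervised learning, Gaussian mixture models, conditional likelihood, local entropy, minimax rate*

## 1 Introduction

### 1.1 Gaussian mixture models (GMMs)

Gaussian mixtures are the basic statistical model for clustering. A label $Y\in[m]$ equals $r$ with probability $w_r$, and $Z\mid Y=r$ follows $P_r=\mathcal N(\mu_r,\Sigma_r)$ on $\mathbb R^p$, with density $\phi_r$. Put
$$q_0=\frac1m\sum_{s=1}^m\log(w_s\phi_s),\qquad q_r=\log(w_r\phi_r)-q_0 .$$
These are polynomials of degree at most two, and the Bayes rule is $\arg\max_{r\in[m]}q_r(z)$. We call $q=(q_1,\dots,q_m)$ the *discriminants*. The law $P$ of $Z$ has density
$$f=\exp(q_0+\psi_q),\qquad \psi_q=\log\sum_{r=1}^m e^{q_r}. \tag{1}$$
The term $q_0$ holds on the order of $p^2$ parameters that play no role in the Bayes rule. With labels, one can ignore it by modeling $Y$ given $Z$. Without labels, likelihood methods have to fit it.

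Statistical guarantees for the EM algorithm were given by Balakrishnan et al. (2017). For two clusters with a common covariance and a sparse discriminant, Cai et al. (2019) showed that a well-initialized EM variant attains the supervised rate. Davis et al. (2021) treated an unknown common covariance and gave evidence of a computational barrier. For unequal covariances, Liu and Moitra (2021) compared total variation distance with Hermite moments, up to logarithmic factors and independently of the dimension. Their object is the whole density, including $q_0$.

### 1.2 Multi-task learning and transfer learning

Multi-task learning (MTL) aims at accuracy on all of $K$ related tasks, and transfer learning (TL) at accuracy on one target task. Building on Duan and Wang (2023), Tian et al. (2022) proposed that GMMs be called related when their discriminant coefficients are close, with all other parameters left free. They obtained nearly minimax rates for a penalized EM algorithm. Their theory requires:

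- a common covariance within each task and a large separation;
- a known number of clusters, the same in all tasks;
- at least order $p$ observations and a good initialization in every task.

They leave open the theory for unequal covariances (their Section S.3.3) and for unequal or unknown cluster numbers (Sections S.3.1 and S.3.2).

Later work treats other specific structures. Tian et al. (2024) analyze federated gradient EM. Ibrahim et al. (2026) study clients that hold subsets of a common list of clusters. Tian et al. (2026) remove a dimension factor from the cost of outlier tasks under local strong convexity. Chakraborty and Nandy (2026) find thresholds for transfer between isotropic mixtures. In the model of Tian et al. (2022), the unsupervised rates have the same form as the supervised ones. To our knowledge, no earlier result says whether this is a general law.

### 1.3 Our contributions and paper structure

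1. We prove that it is a general law for MTL (Theorem 3). For an *arbitrary* set of discriminant coefficients of $K$ tasks, the unlabeled and labeled minimax risks are equivalent, and both are given by a local entropy equation. None of the three requirements above is needed.
2. The proof rests on a likelihood that does not involve $q_0$, and on a dimension-free identifiability inequality for it (Theorem 1).
3. In the outlier model of Tian et al. (2022), we obtain matching upper and lower bounds on the excess mis-clustering error, now with unequal covariances (Theorems 4 and 5).
4. We show that the law fails for TL (Proposition 2).

Several ingredients are classical. Conditioning away incidental parameters goes back to Andersen (1970), and our loss is an instance of conditional noise-contrastive estimation (Ceylan and Gutmann, 2018). The passage from Hellinger bounds to entropy rates follows Le Cam (1973), Birgé (1983), Barron and Cover (1991) and Yang and Barron (1999). Compactness proofs of identifiability in fixed dimension appear in Chen (1995) and Ho and Nguyen (2016).

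Section 2 presents the setting, method and theory, and Section 3 discusses limitations. The supplementary materials contain the TL result and all proofs.

We write $[m]=\{1,\dots,m\}$, $\sigma(t)=1/(1+e^{-t})$, and $\|\cdot\|_P$ for the $L^2(P)$ norm. A *quadratic* is a function $u(z)=z^\top Az+b^\top z+a$ with $A$ symmetric. Its *slope* is $s(u)=(A,b)$, with $\|(A,b)\|^2=\|A\|_F^2+\|b\|_2^2$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the five numbers fixed in Section 2.1. They never depend on $p$, $K$, the sample sizes or the similarity structure.

## 2 Multi-task Learning

### 2.1 Problem setting

Fix $R\ge2$, $M\ge1$, $\Delta\in(0,1/2]$, $c_w\in(0,1/(3R)]$ and $c_\Sigma\ge4M+1$. The *configuration* of a GMM is the unordered list $\theta$ of slopes $\theta_r=s(q_r)=(A_r,b_r)$. Let $\mathcal T$ be the set of configurations with
$$2\le m\le R,\qquad \sum_r\theta_r=0,\qquad \|\theta_r\|\le M,\qquad \|\theta_r-\theta_s\|\ge\Delta\quad(r\ne s).$$
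Let $\mathcal G$ be the set of GMMs with configuration in $\mathcal T$, $w_r\ge c_w$, $\|\mu_r\|_2\le M$, and all eigenvalues of all $\Sigma_r$ in $[c_\Sigma^{-1},c_\Sigma]$.

A configuration is *linear* if all $A_r=0$, that is, if the clusters have a common covariance. Then $b_r-b_1=\Sigma^{-1}(\mu_r-\mu_1)$ is the usual discriminant coefficient. After enlarging the constants, $\mathcal G$ contains the parameter spaces of Tian et al. (2022). The separation $\Delta$ may be any positive constant.

Every $\theta\in\mathcal T$ occurs in $\mathcal G$. Its *canonical* GMM has equal weights and components $\Sigma_r^{-1}=(2M+1)I-2A_r$, $\mu_r=\Sigma_rb_r$.

For lists of equal length define
$$d(\theta,\theta')=1\wedge\min_\pi\max_r\|\theta_r-\theta'_{\pi(r)}\|,\qquad d_P(q,q')=1\wedge\min_\pi\max_r\|q_r-q'_{\pi(r)}\|_P,$$
where $\pi$ ranges over permutations. Both distances equal $1$ for lists of different lengths. For a rule $\mathcal C:\mathbb R^p\to[R]$, the excess mis-clustering error $\mathcal E_P(\mathcal C)$ is $\min_\pi\mathbb P(\mathcal C(Z)\ne\pi(Y))$ minus the Bayes error.

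Task $k\in[K]$ provides $n_k\ge1$ independent observations from $P^{(k)}\in\mathcal G$, and the tasks are independent. Write $\mathbf n=(n_k)$, $N=\sum_kn_k$, $\boldsymbol\theta=(\theta^{(1)},\dots,\theta^{(K)})$ and
$$\bar d^{\,2}(\boldsymbol\theta,\boldsymbol\theta')=\sum_k\frac{n_k}N\,d^2(\theta^{(k)},\theta'^{(k)}).$$
A *similarity structure* is any non-empty set $\mathcal B\subseteq\mathcal T^K$. The unlabeled minimax risk is
$$\mathfrak U(\mathbf n,\mathcal B)=\inf_{\hat q}\ \sup_{P^{(k)}\in\mathcal G:\ \boldsymbol\theta\in\mathcal B}\ \mathbb E\sum_k\frac{n_k}N\,d^2_{P^{(k)}}(\hat q^{(k)},q^{(k)}), \tag{2}$$
where each $\hat q^{(k)}$ is a list of quadratics. The labeled risk $\mathfrak L(\mathbf n,\mathcal B)$ is defined in the same way with all labels observed.

### 2.2 Method

For a triple $\mathbf z=(z_1,z_2,z_3)$ with centroid $\bar z$, let $z_i^*=2\bar z-z_i$. The map $\mathbf z\mapsto\mathbf z^*$ is an orthogonal involution. It preserves the sample mean and the sample covariance, so
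$$\sum_iu(z_i^*)=\sum_iu(z_i)\quad\text{for every quadratic }u. \tag{3}$$
Define the contrast
$$T_q(\mathbf z)=\sum_{i=1}^3\{\psi_q(z_i)-\psi_q(z_i^*)\}.$$
By (1) and (3), the density $F=f^{\otimes3}$ satisfies $F(\mathbf z)/F(\mathbf z^*)=e^{T_q(\mathbf z)}$. Given the pair $\{\mathbf z,\mathbf z^*\}$, the observed triple is therefore $\mathbf z$ with probability $\sigma(T_q(\mathbf z))$, whatever $q_0$ may be. Since $T_{q'}(\mathbf z^*)=-T_{q'}(\mathbf z)$ for any list $q'$,
$$\mathbb E\,\frac{\sigma(T_{q'})}{\sigma(T_q)}=\int\{F(\mathbf z)+F(\mathbf z^*)\}\,\sigma(T_{q'}(\mathbf z))\,d\mathbf z=1. \tag{4}$$

Let $L$ be a constant with $L\ge R+|\mathbb E_Pq_r|$ for all $P\in\mathcal G$ and all $r$. It exists by Lemma 7. Let $\mathcal Q_n(\theta)$ be the set of lists of quadratics with slopes $\theta$, in a fixed order, whose constant terms lie in $n^{-1/2}\mathbb Z$ and sum to zero.

**Algorithm 1 (Reflection estimator).** The input is a finite set $\mathcal F\subseteq\mathcal T^K$ and a penalty $\mathrm{pen}\ge0$ on it, zero by default.

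1. Form $\lfloor n_k/3\rfloor$ disjoint triples in task $k$. Let $\hat{\mathbb E}_k$ denote the average over all $n_k$ observations.
2. Define
$$\mathcal L_k(q')=-\sum_{\text{triples}}\log\sigma(T_{q'}(\mathbf z))+\Gamma_k(q'),\qquad \Gamma_k(q')=n_k\Big(\max_r|\hat{\mathbb E}_kq'_r|-L-1\Big)_+ .$$
3. Output a minimizer of $\frac12\sum_k\mathcal L_k(q'^{(k)})+\mathrm{pen}(\boldsymbol\theta')$ over $\boldsymbol\theta'\in\mathcal F$ and $q'^{(k)}\in\mathcal Q_{n_k}(\theta'^{(k)})$.

The term $\Gamma_k$ keeps the intercepts in range and ensures that the minimum is attained. No covariance matrix is inverted. No label alignment is needed, because configurations are unordered.

### 2.3 Theory

One binary contrast per triple might be expected to lose most of the information when $p$ is large. The first theorem shows that it loses only a constant factor.

**Theorem 1 (Dimension-free identifiability from reflections).** *For each $B>0$ there is a constant $c_B>0$ with the following property. Let $P\in\mathcal G$ have discriminants $q$. Let $q'$ be a list of quadratics with sum zero, configuration in $\mathcal T$, and $\max_r|\mathbb E_Pq_r'|\le B$. Then*
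$$\mathbb E_{P^{\otimes3}}\sqrt{\sigma(T_{q'})/\sigma(T_q)}\le1-c_B\,d_P^2(q,q').$$

**Theorem 2 (Oracle inequality).** *There is a constant $c_0>0$ such that the following holds for any $P^{(1)},\dots,P^{(K)}\in\mathcal G$. Put*
$$\Xi=\sum_{\boldsymbol\theta'\in\mathcal F}\exp\{-\mathrm{pen}(\boldsymbol\theta')-c_0N\bar d^{\,2}(\boldsymbol\theta,\boldsymbol\theta')\}.$$
*For each $x>0$, with probability at least $1-2e^{-x}$, Algorithm 1 satisfies*
$$\sum_kn_k\,d^2_{P^{(k)}}(\hat q^{(k)},q^{(k)})\lesssim\min_{\boldsymbol\theta'\in\mathcal F}\{N\bar d^{\,2}(\boldsymbol\theta,\boldsymbol\theta')+\mathrm{pen}(\boldsymbol\theta')\}+\log(1+\Xi)+K+x.$$

Call a configuration *regular* if each difference $A_r-A_s$ is either zero or at Frobenius distance at least $\Delta$ from every matrix of rank at most two. Linear configurations are regular.

**Proposition 1 (Upper bound of the excess mis-clustering error).** *For $P\in\mathcal G$ and any list $q'$ of at most $R$ quadratics, $\mathcal E_P(\arg\max_rq'_r)\lesssim d_P^{3/2}(q,q')$. If the configuration of $P$ is regular, the bound improves to $d_P^2(q,q')$.*

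For the main result, let $H(t)$ be the logarithm of the largest size of a subset of $\mathcal B$ whose pairwise $\bar d$-distances all lie in $[t,4t]$. Define
$$\varepsilon(a)=\sup\{t>0:H(t)\ge at^2\},\qquad\sup\emptyset=0 .$$

**Theorem 3 (Minimax equivalence of unlabeled and labeled data).** *There is a constant $C_*$ such that, for all $p,K,\mathbf n$ and every similarity structure $\mathcal B$,*
$$\varepsilon^2(C_*N)+\frac KN\ \lesssim\ \mathfrak L(\mathbf n,\mathcal B)\ \le\ \mathfrak U(\mathbf n,\mathcal B)\ \lesssim\ \varepsilon^2(N/C_*)+\frac KN .$$
*In particular, for an integer constant $C$,*
$$\mathfrak U(C\mathbf n,\mathcal B)\le C\,\mathfrak L(\mathbf n,\mathcal B).$$
*If all configurations in $\mathcal B$ are linear, both statements also hold when the loss $d_P^2$ in (2) is replaced by the excess mis-clustering error of an arbitrary rule.*

**Remark 1.** The set $\mathcal B$ need not be convex, connected or parametric. The lower bound uses only canonical components, so it holds even for a labeled learner who knows the slope of $q_0$ in every task. Thus the missing labels and the $Kp^2$ nuisance parameters together cost a constant factor. The term $K/N$ pays for the mixing weights.

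Obtaining a new rate now takes only an entropy calculation. From here on, $D$ denotes the dimension of the slope space in use: $D=p(p+3)/2$ in general, and $D=p$ if only linear configurations are allowed.

**Corollary 1.**

1. *(Partially shared clusters.) Suppose there are $J\ge2$ unknown slopes, and each $\theta^{(k)}$ is obtained by centering an unknown subset of them. Then $\mathfrak U\lesssim(JD+K\log J)/N$.*
2. *(Shared representation.) Suppose all slopes lie in an unknown subspace of dimension $\varrho$. Then $\mathfrak U\lesssim\varrho(D+K)/N$.*

Part 1 covers different and unknown cluster numbers. It does not require a reference cluster common to all tasks, which Tian et al. (2022) assume. Theorem 2 extends both bounds to tasks that only approximately follow the structure, at the cost of the squared $\bar d$-distance to it.

### 2.4 Outlier tasks

We now return to the model of Tian et al. (2022) and give guarantees for each task separately.

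**Assumption 1.** All $n_k\ge2$. For an unknown $S\subseteq[K]$ and an unknown $h\ge0$:

1. The tasks in $S$ are independent samples from GMMs in $\mathcal G$, with $d(\theta^{(k)},\theta^{(l)})\le h$ for $k,l\in S$.
2. The other tasks have an arbitrary joint law, are independent of those in $S$, and satisfy $\sum_{k\notin S}n_k\le N/3$.

A *$t$-net* is a maximal subset with pairwise distances at least $t$. The next algorithm combines a tournament in the style of Birgé (1983) with a comparison in the style of Lepski (1991).

**Algorithm 2 (Robust reflection estimator).** Steps 1–3 use the first half of each task.

1. Take a $\sqrt{(D+K)/N}$-net of $\mathcal T$. For each pair of its points, task $k$ runs Algorithm 1 alone on that pair and casts $n_k$ votes for the output. The majority determines which point beats the other, with ties broken arbitrarily.
2. Let $\mathrm{rad}(\vartheta)$ be the largest distance from $\vartheta$ to a point that beats it, or zero if there is none. Let $\check\theta$ minimize $\mathrm{rad}$.
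3. Let $\tilde\theta^{(k)}$ be the output of Algorithm 1 on task $k$ alone with a $\sqrt{D/n_k}$-net of $\mathcal T$. Select $\check\theta$ if $d(\check\theta,\tilde\theta^{(k)})\le\tau_k=C\sqrt{D/n_k}$, and select $\tilde\theta^{(k)}$ otherwise.
4. Run Algorithm 1 on the second half of task $k$, with the selected configuration as the only candidate.

**Theorem 4 (Upper bound with outlier tasks).** *Under Assumption 1, for each $k\in S$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$d^2_{P^{(k)}}(\hat q^{(k)},q^{(k)})\lesssim\Big(h^2+\frac{D+K}N\Big)\wedge\frac D{n_k}+\frac x{n_k}.$$

When all $n_k=n$, the expected loss is at most a constant times
$$\rho_n=1\wedge\Big\{\frac D{nK}+h^2\wedge\frac Dn+\frac1n\Big\}.$$
By Proposition 1, the expected excess error is $O(\rho_n^{3/4})$, and $O(\rho_n)$ for regular configurations. Both rates are sharp.

**Theorem 5 (Lower bound of the excess mis-clustering error).** *Let $p\ge4$, $n_k=n$ and $S=[K]$. Over the models in Assumption 1,*
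$$\inf_{\hat{\mathcal C}}\sup\mathbb E\,\mathcal E_{P^{(1)}}(\hat{\mathcal C})\gtrsim\rho_n^{3/4}.$$
*Over regular configurations, and over linear configurations with $D=p$, the same quantity is $\gtrsim\rho_n$.*

For unequal covariances this settles the question in Section S.3.3 of Tian et al. (2022), at the level of minimax rates. For a common covariance and equal sample sizes, taking $x\asymp\log K$ gives their bound without the outlier term, without the logarithmic factor of their multi-cluster theorem, and without the condition $n\gtrsim p$.

### 2.5 Initialization and computation

Algorithms 1 and 2 search exhaustively. Given an aligned initialization of constant accuracy, as in the theory of EM, gradient descent on the same loss can be used instead. Describe task $k$ by the ordered vector $x^{(k)}=(\theta_r^{(k)},\mathbb E_{P^{(k)}}q^{(k)}_r)_r$, with the Euclidean norm.

**Theorem 6 (Polynomial time from a rough initialization).** *There is a constant $\rho>0$ such that the following holds. Let $n_k=n$ and all $P^{(k)}\in\mathcal G$. Suppose we are given:*

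1. *a vector within distance $\rho$ of each $x^{(k)}$;*
2. *a $\nu$-dimensional linear space $V$ of ordered slope arrays, with sum zero in each task, that contains an array within Euclidean distance $h\le\rho$ of the truth in every task.*

*Then $O(\log n)$ projected gradient steps, each computable in polynomial time, give*
$$\mathbb E\,\frac1K\sum_kd^2_{P^{(k)}}(\hat q^{(k)},q^{(k)})\lesssim h^2+\frac{\nu+K}N .$$

## 3 Discussions

Theorem 3 reduces minimax questions about unsupervised MTL on GMMs to their supervised counterparts. It has four limitations.

- The constants come partly from a compactness argument and are not explicit. They depend on $R$, $\Delta$ and $M$, so vanishing or diverging separation is not covered.
- It is a statistical statement. Theorem 6 needs an initialization and does not handle outliers.
- With unequal covariances, the equivalence is proved for the estimation loss. For the excess error we have the general upper bound of Proposition 1 and the sharp rates of Section 2.4.
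- The loss is averaged over tasks. Section S.1 shows that this is necessary.

---

# Supplementary Materials

## S.1 Transfer Learning

In TL the loss is $d_P^2$ on a single target task. A source can then be useful without being learnable itself, and the equivalence breaks down.

**Proposition 2.** *Let $R\ge3$. For all $n$ and $n'$ there are $p$, $K$ and a similarity structure of linear configurations with the following property. The minimax target risk is $O(1/n)$ with $n$ labeled observations per task, but at least a positive constant with $n'$ unlabeled observations per task.*

## S.2 Proofs

Two general lemmas, stated in Section S.2.9, are used throughout.

### S.2.1 Proof of Theorem 1

#### Lemmas

Let $\mathcal V$ be the space of real trigonometric polynomials of degree at most two. Let $\|\cdot\|_\circ$ and $\mathrm{sd}$ be the $L^2$ norm and the standard deviation under the uniform law on the circle. Define $d_\circ$ like $d$, using $\|\cdot\|_\circ$.

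**Lemma 1.** *Let $\mathcal K_{B}$ be the set of non-empty lists $v$ of at most $R$ elements of $\mathcal V$ with $\|v_r\|_\circ\le B$ and $\mathrm{sd}(v_r-v_s)\ge1/B$ for $r\ne s$. Then $\|\psi_v-\psi_{v'}\|_\circ\ge c(B,R)\,d_\circ(v,v')$ on $\mathcal K_B$.*

**Lemma 2.** *Let $Q$ be a nondegenerate Gaussian law, and let $\varphi\in L^2(Q)$ be orthogonal to all quadratics. Then*
$$\mathbb E_{Q^{\otimes3}}\Big[\sum_i\{\varphi(z_i)-\varphi(z_i^*)\}\Big]^2\ge\frac83\|\varphi\|_Q^2 .$$

**Lemma 3.** *In the setting of Theorem 1, let $\delta=d_P(q,q')>0$. Under $P^{\otimes3}$ we have $\mathbb E|T_q|\le C$ and $\mathbb E\exp(c|T_q-T_{q'}|/\delta)\le2$.*

#### Main proof

In this subsection constants may also depend on $B$. Assume $\delta=d_P(q,q')>0$. Let $g$ be the $L^2(P_1)$-projection of $\psi_q-\psi_{q'}$ onto the quadratics. Put
$$q''_r=q'_r+g,\qquad\varphi=\psi_q-\psi_{q'}-g=\psi_q-\psi_{q''}.$$
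Since $|\psi_q|\le\log R+\max_r|q_r|$, Lemma 7 shows that $g$, the $q_r$ and the $q_r''$ have bounded $L^2(P_1)$ norms. It also shows that differences within $q$, and within $q''$, have variance at least $c$.

*Step 1: restriction to a random circle.* Let $\xi,\xi'$ be independent $\mathcal N(0,\Sigma_1)$ vectors and put
$$z(t)=\mu_1+\xi\cos t+\xi'\sin t .$$
Each $z(t)$ has law $P_1$, so $\mathbb E\|u\circ z\|_\circ^2=\|u\|_{P_1}^2$ for every $u$. If $u$ is a quadratic, then $u\circ z\in\mathcal V$. As $\mathcal V$ has dimension five,
$$\|u\circ z\|_\circ\gtrsim|u(z(0))|,\qquad\mathrm{sd}(u\circ z)\gtrsim|u(z(0))-u(z(\pi/2))|.$$
The expressions inside the absolute values are quadratics in the Gaussian vector $(\xi,\xi')$. Their second moments are $\|u\|^2_{P_1}$ and $2\mathrm{Var}_{P_1}(u)$.

Apply Markov's inequality, Lemma 7(iv), and a union bound over $O(R^2)$ events. For a large constant $B'$, with probability at least $1/2$, both $q\circ z$ and $q''\circ z$ lie in $\mathcal K_{B'}$, and
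$$\|(q_r-q''_s)\circ z\|_\circ\ge\|q_r-q''_s\|_{P_1}/B'\quad\text{for all }r,s.$$
Lemma 1 on this event gives
$$\|\varphi\|^2_{P_1}=\mathbb E\|\psi_{q\circ z}-\psi_{q''\circ z}\|_\circ^2\gtrsim d^2_{P_1}(q,q'').$$
When the lists have equal length, $q_r-q'_{\pi(r)}$ is obtained from $q_r-q''_{\pi(r)}$ by subtracting its average over $r$. Hence $d_{P_1}(q,q')\le2d_{P_1}(q,q'')$ in all cases. By Lemma 7(ii), $\|\varphi\|_{P_1}\gtrsim\delta$.

*Step 2: from $L^2$ to Hellinger distance.* Let $W=T_q-T_{q'}$. By (3), $W=\sum_i\{\varphi(z_i)-\varphi(z_i^*)\}$. Under $P_1^{\otimes3}$, Lemma 2 gives $\mathbb EW^2\gtrsim\delta^2$. Since $P_1^{\otimes3}\le c_w^{-3}P^{\otimes3}$, Lemma 3 gives $\mathbb EW^4\lesssim\delta^4$ and $\mathbb E|T_q|\lesssim1$.

By the Paley–Zygmund and Markov inequalities, the event $\{|W|\ge c\delta,\ |T_q|\le C\}$ has probability at least a constant under $P_1^{\otimes3}$, and hence under $P^{\otimes3}$. The function $\sqrt\sigma$ is increasing, with derivative bounded below on bounded intervals. So on this event $\Lambda=\sigma(T_{q'})/\sigma(T_q)$ satisfies $|\sqrt\Lambda-1|\gtrsim\delta$. By (4),
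$$1-\mathbb E\sqrt\Lambda=\tfrac12\mathbb E(\sqrt\Lambda-1)^2\gtrsim\delta^2.\qquad\square$$

#### Proofs of lemmas

*Proof of Lemma 1.* We first prove an independence property. Suppose the $v_r\in\mathcal V$ have pairwise nonconstant differences, and $\sum_ru_re^{v_r}\equiv0$ for trigonometric polynomials $u_r$ of any degree. We claim that all $u_r$ vanish.

If not, take such a relation with the fewest nonzero terms. It has at least two, say $u_1$ and $u_2$. Differentiate the relation and eliminate $e^{v_1}$. The result has fewer terms, so all its coefficients vanish. In particular, with dots denoting derivatives,
$$u_1\dot u_2-u_2\dot u_1=u_1u_2(\dot v_1-\dot v_2).$$
The right side has degree greater than $\deg u_1+\deg u_2$, and the left side does not. This proves the claim.

Suppose the lemma fails along a sequence $(v^j,v'^j)$. By compactness we may assume that the lengths are fixed and that the sequence converges to $(v,v')$ in $\mathcal K_B^2$. Since $d_\circ\le1$, we have $\sum_re^{v_r}=\sum_re^{v'_r}$. Group together the exponents that differ by constants. Each group contains at most one exponent from each side. By the claim, each group contains exactly one from each side, and the two are equal.

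After relabeling, therefore, $v=v'$, and $t_j=\max_r\|v^j_r-v'^j_r\|_\circ$ tends to zero. Along a subsequence, $(v^j-v'^j)/t_j\to u\ne0$. Then, uniformly,
$$\frac{\psi_{v^j}-\psi_{v'^j}}{t_j}\to\frac{\sum_ru_re^{v_r}}{\sum_re^{v_r}} .$$
The limit is nonzero by the claim. Since $t_j\ge d_\circ(v^j,v'^j)$, this is a contradiction. $\square$

*Proof of Lemma 2.* Reflection commutes with affine maps, so take $Q=\mathcal N(0,I)$. Then $\mathbf z^*$ has the law of $\mathbf z$. The covariance of $z_i$ and $z_l^*$ is $-I/3$ if $i=l$, and $2I/3$ otherwise. Let $\varphi=\sum_{j\ge3}\varphi_j$ be the Hermite expansion. By Mehler's formula, the left side of the inequality equals
$$6\sum_{j\ge3}\{1-(-1/3)^j-2(2/3)^j\}\|\varphi_j\|_Q^2 .$$
The factor in braces equals $4/9$ for $j=3$, and is at least $16/27$ for $j\ge4$. $\square$

*Proof of Lemma 3.* Given the labels, $z_i^*$ is Gaussian. Its mean has norm at most $5M/3$, and its covariance has the form $\frac19\Sigma_a+\frac49\Sigma_b+\frac49\Sigma_c$. So Lemma 7(ii) applies to the laws of all six points $z_i,z_i^*$. If $\delta<1$, use $|\psi_q-\psi_{q'}|\le\max_r|q_r-q'_{\pi(r)}|$. If $\delta=1$, and for $T_q$ itself, use $|\psi_q|\le\log R+\max_r|q_r|$ and the same bound for $q'$. $\square$

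### S.2.2 Proof of Theorem 2

#### Lemmas

For a single task, drop the index $k$ and write $X(q')=\mathcal L(q')+\sum_{\text{triples}}\log\sigma(T_q)$.

**Lemma 4.** *There are constants $c_0,c_1,c_2>0$ such that, for every $\theta'\in\mathcal T$:*

*(a)* $\ \sum_{q'\in\mathcal Q_n(\theta')}\mathbb E\exp\{-X(q')/2+c_1nd_P^2(q,q')\}\le Ce^{-c_0nd^2(\theta,\theta')}$;

*(b) some nonrandom $q^\circ\in\mathcal Q_n(\theta')$ satisfies $\mathbb Ee^{c_2X(q^\circ)}\le Ce^{Cnd^2(\theta,\theta')}$.*

#### Main proof

Let $U$ be the sum, over all candidates of Algorithm 1, of
$$\exp\Big\{-\tfrac12\sum_kX_k(q'^{(k)})-\mathrm{pen}(\boldsymbol\theta')+c_1\sum_kn_kd^2_{P^{(k)}}(q^{(k)},q'^{(k)})\Big\}.$$
By independence and Lemma 4(a), $\mathbb EU\le C^K\Xi$. Let $\boldsymbol\theta^\circ$ attain the minimum in the theorem, and take $q^{\circ(k)}$ from Lemma 4(b). Keep only the term of $U$ that belongs to the estimator, and use its optimality. This gives
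$$c_1\sum_kn_kd^2_{P^{(k)}}(q^{(k)},\hat q^{(k)})\le\log U+\tfrac12\sum_kX_k(q^{\circ(k)})+\mathrm{pen}(\boldsymbol\theta^\circ).$$
By Markov's inequality, each of the following bounds fails with probability at most $e^{-x}$:
$$\log U\le CK+\log\Xi+x,\qquad c_2\sum_kX_k(q^{\circ(k)})\le CK+CN\bar d^{\,2}(\boldsymbol\theta,\boldsymbol\theta^\circ)+x.\qquad\square$$

#### Proofs of lemmas

*Proof of Lemma 4.* By Lemma 7, every candidate satisfies, for all $\lambda$ below a small constant,
$$\mathbb E\exp\{\pm\lambda n(\hat{\mathbb E}q'_r-\mathbb E_Pq_r')\}\le e^{Cn\lambda^2}. \tag{5}$$

(a) The vectors $(\mathbb E_Pq'_r)_r$ lie in a translate of the grid with spacing $n^{-1/2}$. Put $\tau=\max_r|\mathbb E_Pq'_r|$.

There are $O(n^{R/2})$ candidates with $\tau\le L+2$. For these, $\Gamma\ge0$ and Theorem 1 give $\mathbb Ee^{-X/2}\le Ce^{-3c_1nd_P^2}$ when $c_1$ is small. Since $d_P(q,q')\gtrsim d(\theta,\theta')$, it remains to bound $\sum e^{-c_1nd_P^2}$ by a constant. Each term is at most
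$$e^{-c_1n}+\sum_\pi\exp\Big\{-c_1n\max_r|\mathbb E_Pq_r-\mathbb E_Pq'_{\pi(r)}|^2\Big\},$$
where the sum over $\pi$ is absent if the lengths differ. Summing over the grid gives $O(n^{R/2}e^{-c_1n})+O(1)=O(1)$.

For $\tau>L+2$, the Cauchy–Schwarz inequality, (4) and (5) give, for a small constant $\lambda$,
$$\mathbb Ee^{-X/2}\le(\mathbb Ee^{-\lambda\Gamma})^{1/2}\le e^{-\lambda n(\tau-L-1)/4}.$$
At most $C(j\sqrt n)^R$ candidates have $\tau-L-1\in(j,j+1]$. With $c_1\le\lambda/8$, these candidates contribute at most $Ce^{-cn}$ in total. Since $d\le1$, this proves (a).

(b) If $d(\theta,\theta')<1$, match the lists and choose the intercepts so that $\mathbb E_Pq_r^\circ=\mathbb E_Pq_r$. Otherwise choose them so that $\mathbb E_Pq_r^\circ=0$. Round them to the grid, preserving their zero sum, with errors at most $R/\sqrt n$. Then $|\mathbb E_Pq^\circ_r|\le L$. By Lemma 7, $\delta=d_P(q,q^\circ)\lesssim d(\theta,\theta')+n^{-1/2}$. For small $s>0$, (5) gives
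$$\mathbb Ee^{s\Gamma(q^\circ)}\le1+2Re^{Cns^2-sn}\le1+2R.$$

For one triple, let $G=\log\sigma(T_q)-\log\sigma(T_{q^\circ})$. Then $|G|\le|T_q-T_{q^\circ}|$, and $\mathbb Ee^{-G}=1$ by (4). For $s\le1$,
$$e^{sG}+se^{-G}\le1+s+G^2e^{|G|}.$$
If $\delta$ is below a small constant, Lemma 3 now gives $\mathbb Ee^{sG}\le1+C\delta^2$. For larger $\delta$ and small $s$, Lemma 3 directly gives $\mathbb Ee^{sG}\le2\le1+C\delta^2$. Multiply over the triples and apply Cauchy–Schwarz, with $c_2=s/2$. $\square$

### S.2.3 Proof of Proposition 1

We may assume $0<\delta=d_P(q,q')<1$ and that the identity is the best permutation. Fix $r\ne s$, and put $g=q_r-q_s$ and $u=g-(q'_r-q'_s)$, so that $\|u\|_P\le2\delta$.

Where the Bayes rule selects $r$ and the plug-in rule selects $s$, we have $0\le g\le u$. The regret density there is $w_r\phi_r(1-e^{-g})\le g\phi_r$. So this pair contributes at most
$$\int|g|\,e^{-\lambda|g|/\delta}\,e^{\lambda u/\delta}\phi_r .$$
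Take a small constant $\lambda$. By Lemma 7, $e^{\lambda u/\delta}\phi_r$ is at most twice the density of a Gaussian $Q$ with bounded mean, covariance and inverse covariance. If $Q(|g|\le t)\lesssim t^\alpha$ for all $t$, the contribution is at most
$$C\sum_{j\ge1}(j\delta)^{1+\alpha}e^{-\lambda(j-1)}\lesssim\delta^{1+\alpha}.$$
Lemma 7(i) and (iv) give $\alpha=1/2$.

For regular configurations, $\alpha=1$ follows once $g$ has a bounded density under $Q$. If $A_r=A_s$, then $g$ is normal with variance at least $c$. Otherwise, let $\lambda_j$ be the eigenvalues of the quadratic part of $g$ after whitening. By regularity, the $\lambda_j^2$ sum to at least $c$ after any two are removed. Hence $\sum_{i<j<l}\lambda_i^2\lambda_j^2\lambda_l^2\ge c^3/6$. The characteristic function of $g$ therefore has modulus at most
$$\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le(1+c't^6)^{-1/4},$$
which is integrable. $\square$

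### S.2.4 Proofs of Theorem 3 and Corollary 1

#### Lemmas

**Lemma 5.** *Let $\mathcal A$ be a set of $K$-tuples of lists, each list having at most $R$ slopes of norm at most $M$. Suppose all pairwise $\bar d$-distances lie in $[t,10t]$.*

*(a) If every member, suitably ordered and padded with zeros, lies in one of $J_0$ linear spaces of dimension at most $\nu$, then $\log|\mathcal A|\lesssim K+\nu+\log J_0$.*

*(b) If the slopes of each member span at most $\varrho$ dimensions, then $\log|\mathcal A|\lesssim\varrho(D+K)$.*

**Lemma 6.** *Let $P$ be the canonical GMM of a linear configuration $\theta$, and let $(r,s)$ be an edge of a Euclidean minimum spanning tree of its means. For a rule $\mathcal C$ and a second GMM $P'$, put $\eta^2=\mathcal E_P(\mathcal C)+\mathcal E_{P'}(\mathcal C)$.*

*(a) If $P'$ is the canonical GMM of a linear configuration $\theta'$, every slope of $\theta$ is within $C\eta$ of the span of $\theta'$.*

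*(b) If $P'$ is obtained from $P$ by moving a weight $\zeta\le c$ from cluster $r$ to cluster $s$, then $\eta\gtrsim\zeta$.*

#### Main proof

*Upper bound.* Let $t_0=\varepsilon(N/C_*)+N^{-1/2}$, so that $H(t)\le Nt^2/C_*$ for $t\ge t_0$. Let $\mathcal F$ be a $t_0$-net of $\mathcal B$.

A subset of $\mathcal B$ with diameter at most $4t$ splits into at most $e^{H(t)}$ pieces with diameter at most $2t$. By induction, a subset of $\mathcal F$ with diameter at most $2^{j+2}t_0$ has size at most
$$\exp\sum_{i=0}^jH(2^it_0)\le\exp(2\cdot4^jNt_0^2/C_*).$$
Summing over dyadic shells around the truth gives
$$\Xi\le e^{2Nt_0^2/C_*}+\sum_{j\ge1}e^{(2/C_*-c_0)4^jNt_0^2}.$$
For $C_*\ge4/c_0$, this yields $\log(1+\Xi)\lesssim Nt_0^2$. Integrating Theorem 2 gives $\mathfrak U\lesssim t_0^2+K/N$. For linear configurations, Proposition 1 transfers this bound to the excess error.

*The term $K/N$ in the lower bound.* Fix $\boldsymbol\theta\in\mathcal B$. Independently for each task, toss a fair coin to choose between the canonical GMM $P$ and the GMM $P'$ in which a weight $\zeta=c/\sqrt{n_k}$ is moved between two clusters. The labeled samples have Kullback–Leibler divergence $O(c^2)$.

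The difference of the two affected discriminants shifts by a constant of order $\zeta$, so $d_P(q,q')\gtrsim\zeta$. Also $d_P\asymp d_{P'}$. Thus the losses of any decision under $P$ and $P'$ sum to at least a constant times $\zeta^2$. For the excess error, the same holds by Lemma 6(b). The two-point bound and Pinsker's inequality show that task $k$ has Bayes risk $\gtrsim1/n_k$. Averaging gives $K/N$.

*The entropy term in the lower bound.* It suffices to show that the risk is $\gtrsim t^2$ whenever $H(t)\ge C_*Nt^2$ and $Nt^2\ge K$. Take $e^{H(t)}$ points $\boldsymbol\theta^j\in\mathcal B$ with pairwise distances in $[t,4t]$. Let $\mathbb P_j$ be the law of the labeled data from their canonical GMMs. In each task where $\boldsymbol\theta^j$ is at distance less than $1$ from $\boldsymbol\theta^1$, number the clusters by the best matching.

Canonical components form an exponential family in their slopes. Its log-partition function has bounded Hessian by Lemma 7(i). So in such a task, one labeled observation has divergence $O(d^2)$ from its law under $\mathbb P_1$. In every task, it has divergence $O(1)$ from the law $Q_0$ of a uniform label in $[R]$ and an independent $\mathcal N(0,I/(2M+1))$ vector.

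Let $\mathbb Q$ be the product, over tasks, of the equal mixture of $Q_0^{\otimes n_k}$ and the task's law under $\mathbb P_1$. Then
$$\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le K\log2+CNt^2\lesssim Nt^2 .$$

Call a decision successful for $j$ if its loss under $\mathbb P_j$ is at most $c_3t^2$, for a small constant $c_3$. For the estimation loss, $d_P\gtrsim d$ and the triangle inequality show that at most one index is successful.

For the excess error, fix one successful index $j_0$. For every successful $j$, project the slopes of task $k$ onto the span of the slopes of $\boldsymbol\theta^{j_0}$ in that task. By Lemma 6(a), this moves $\boldsymbol\theta^j$ by at most $C\sqrt{c_3}\,t\le t/4$. The projected tuples have pairwise distances in $[t/2,5t]$ and lie in a space of dimension at most $R^2K$. By Lemma 5(a), at most $e^{CK}$ indices are successful.

For either loss, Lemma 8 bounds the average success probability by
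$$\frac{CNt^2}{C_*Nt^2-CK}\le\frac12$$
when $C_*$ is large. This proves the lower bound.

Finally, $\bar d$ and $H$ do not change when $\mathbf n$ is multiplied by an integer $C\ge C_*^2$, and $\varepsilon(\cdot)$ is nonincreasing. This gives the comparison of $\mathfrak U$ with $\mathfrak L$. $\square$

*Proof of Corollary 1.* In part 1, each of at most $(J+1)^{RK}$ choices of subsets gives a linear space of dimension at most $JD$. Apply Lemma 5(a) and Theorem 3. For part 2, use Lemma 5(b). $\square$

#### Proofs of lemmas

*Proof of Lemma 5.* Fix an ordering of each member. Split $\mathcal A$ according to the list lengths and, in (a), the linear space. In each part fix one member, and split again according to the $K$ permutations that best match a member to it. This creates at most $(R\cdot R!)^KJ_0$ classes, with $J_0=1$ in (b).

Within a class, the ordered arrays are $t$-separated and have diameter $O(t)$ in the norm $(\sum_{k,r}n_k\|\theta_r^{(k)}\|^2/N)^{1/2}$. Here we use that truncation at $1$ changes distances by at most a factor $2M$. A volume bound gives (a).

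For (b), view the arrays as $D\times RK$ matrices with weighted columns. Their differences from one member of the class have rank at most $2\varrho$ and norm $O(t)$. By Candès and Plan (2011, Lemma 3.1), the $n_1\times n_2$ matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-cover of size at most $(9/\epsilon)^{(n_1+n_2+1)r}$. Discretizing the norm as well gives (b). $\square$

*Proof of Lemma 6.* Number the clusters of each model by its optimal permutation for $\mathcal C$. Let $f_l,f'_l$, $l\in[R]$, be the weighted component densities, equal to zero for absent clusters. Then
$$\eta^2\ge\int\min_l\big\{(\max_jf_j-f_l)+(\max_jf'_j-f'_l)\big\}.$$
Integrating out a common Gaussian factor, we may work in the span of all the means, which has dimension at most $2R$.

Let $o$ be the midpoint of $\mu_r$ and $\mu_s$. By minimality of the tree, any other mean $\mu_l$ is at distance at least $\|\mu_r-\mu_s\|$ from one of them. It is at distance at least $c$ from the other. The parallelogram identity gives $\|\mu_l-o\|^2\ge\|\mu_r-o\|^2+c^2/2$. Hence $f_r$ and $f_s$ are the two largest densities on a ball $O$ about $o$ of constant radius $\kappa$. On $O$, all nonzero densities are of constant order.

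If $f'_r$ or $f'_s$ is zero, it follows that $\eta\gtrsim1$. Otherwise put $g=\log(f_r/f_s)$ and $g'=\log(f'_r/f'_s)$. These are affine, with gradients of norm at least $\Delta$, and
$$\eta^2\gtrsim\int_O(|g|\wedge|g'|)\,\mathbf 1\{gg'<0\}. \tag{6}$$

(a) Let $\alpha$ be the angle between the two gradients, and suppose $\sin\alpha>0$. In orthonormal coordinates centered at $o$, the functions $g$ and $g'$ are positive multiples of $y_1$ and $y_1\cos\alpha+y_2\sin\alpha+a$. By symmetry we may assume $a\le0$. Consider the region
$$y_2\in[-\kappa/2,-\kappa/4],\qquad y_1\in[\tfrac1{16}\kappa\sin\alpha,\ \tfrac18\kappa\sin\alpha].$$
There $g\gtrsim\sin\alpha$ and $-g'\gtrsim\sin\alpha$, so (6) gives $\sin\alpha\lesssim\eta$. Thus $b_r-b_s$ is within $C\eta$ of the span of $\theta'$ for every edge of the tree. Sum along the tree and use $\sum_rb_r=0$.

(b) Suppose the two numberings differ on some cluster. Near its mean, that cluster wins by a constant margin under both models, so $\eta\gtrsim1$. Otherwise $g'=g-\zeta'$ with $\zeta'\asymp\zeta$, and (6) gives $\eta^2\gtrsim\zeta^2$. $\square$

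### S.2.5 Proof of Theorem 4

By matching lists and comparing volumes, a $t_0$-net of $\mathcal T$ has at most $(Ct/t_0)^{RD}$ points in any ball of radius $t\ge t_0$.

*The tournament.* Let $t_0^2=(D+K)/N$. Choose a net point $\vartheta^\circ$ within $h+t_0$ of every $\theta^{(k)}$ with $k\in S$. Consider a net point $\vartheta$ at distance $t\ge C(h+t_0)$ from it. If task $k\in S$ votes for $\vartheta$, its $d_P$-error is $\gtrsim t$. By Theorem 2, applied with two candidates, this has probability at most $Ce^{-cn_kt^2}$.

For $\vartheta$ to beat $\vartheta^\circ$, tasks in $S$ with total size at least $N/6$ must vote for it. By independence and a union bound over subsets, this has probability at most $(2C)^Ke^{-cNt^2/6}$. A union bound over dyadic shells now gives, with probability at least $1-e^{-x}$,
$$\mathrm{rad}^2(\vartheta^\circ)\lesssim h^2+t_0^2+x/N .$$
If $\check\theta\ne\vartheta^\circ$, one of them beats the other, so $d(\check\theta,\vartheta^\circ)\le\mathrm{rad}(\vartheta^\circ)$. Therefore $a=d(\check\theta,\theta^{(k)})$ satisfies $a^2\lesssim h^2+t_0^2+x/N$.

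*The comparison.* For the net in Step 3, $\log(1+\Xi)\lesssim D$. By Theorem 2, $b=d(\tilde\theta^{(k)},\theta^{(k)})$ satisfies $b^2\le C_1(D+x)/n_k$ with probability at least $1-2e^{-x}$. Take $\tau_k^2=8C_1D/n_k$.

The selected configuration always has error at most $b+\tau_k$, which suffices when $x>D$. When $x\le D$, we have $b\le\tau_k/2$. Rejection of $\check\theta$ then implies $a\ge\tau_k-b\ge b$. So the error is at most $a\wedge(3\tau_k/2)$.

*The refit.* The selected configuration is independent of the second half of task $k$. Theorem 2, applied with one candidate, completes the proof. $\square$

### S.2.6 Proof of Theorem 5

Let $\phi$ be the standard normal density. For a quadratic $g$, consider the binary GMM with weighted densities proportional to $\phi e^{-g/2}$ and $\phi e^{g/2}$. Its log-odds are $g$. Choose $g_0$ and $\alpha$ as follows.

| Class | $g_0$ | $\alpha$ |
|---|---|---|
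| general | $z_1^2/2$ | $1/2$ |
| regular | $(z_1^2+z_2^2+z_3^2-1)/2$ | $1$ |
| linear | $z_1$ | $1$ |

Let $\mathcal U$ be a $1/2$-separated set of unit vectors in $L^2(\phi)$ with $\log|\mathcal U|\gtrsim D$. Take its elements to be centered quadratics in $z_4,\dots,z_p$, or linear forms in the linear case. Put $g_u=g_0-\delta(B+u)$, where $B$ is a large constant and $\delta B$ is small. These GMMs belong to the required class. They lie in an exponential family with bounded Fisher information, so their pairwise divergences are $O(\delta^2)$.

For $u\ne v$, let $E$ be the event that $|u-v|\ge1/4$ and $|u|,|v|\le B/2$. By the Paley–Zygmund and Chebyshev inequalities, $\phi(E)\ge c$. Given $(z_4,\dots,z_p)\in E$, consider the middle third of the interval between $\delta(B+u)$ and $\delta(B+v)$. The variable $g_0$ falls in it with probability $\gtrsim\delta^\alpha$. There $g_u$ and $g_v$ have opposite signs and size of order $\delta$.

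Take any rule. If its optimal permutations under $u$ and $v$ agree on cluster 2, its two excess errors therefore sum to at least $c\delta^{1+\alpha}$. If they disagree, the event $E\cap\{1\le g_0\le2\}$ makes the sum at least a constant.

We use three families of models, with a small constant $c$.

1. All tasks have log-odds $g_u$, with $\delta^2=c\{1\wedge D/(nK)\}$.
2. Task 1 has $g_u$ and the others have $g_0$, with $\delta^2=c\{1\wedge h^2\wedge D/n\}$.
3. As in the second family, but $\mathcal U$ consists of the two constant functions $\pm1$, and $\delta^2=c/n$.

Each family satisfies Assumption 1. In each, the total divergences are at most a small multiple of $\log|\mathcal U|$. Lemma 8, or the two-point bound when $|\mathcal U|<4$, gives risk $\gtrsim\delta^{1+\alpha}$. The largest of the three values of $\delta^2$ is of order $\rho_n$. $\square$

### S.2.7 Proof of Theorem 6

*The population loss.* Let $\Phi(z)=(zz^\top,z)$. For one task and $x=(\vartheta_r,a_r)_r$ with sum zero, put
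$$q_{x,r}=\langle\vartheta_r,\Phi-\mathbb E_P\Phi\rangle+a_r,\qquad\ell(x)=-\mathbb E\log\sigma(T_{q_x}).$$
Log-sum-exp and $\log\sigma$ have bounded derivatives of orders one to three. By Lemma 7(ii), the second and third derivatives of $\ell$ are therefore bounded in operator norm.

Near the truth $x^*$, Theorem 1 and the inequality $-\log y\ge2(1-\sqrt y)$ give $\ell(x)-\ell(x^*)\gtrsim\|x-x^*\|^2$. Hence $\nabla\ell(x^*)=0$, and $cI\preceq\nabla^2\ell\preceq CI$ within distance $3\rho$ of $x^*$ for a small constant $\rho$. On this ball, a constant step size $\eta$ gives, for a constant $\kappa\in(0,1)$,
$$\|x-\eta\nabla\ell(x)-x^*\|\le\kappa\|x-x^*\| .$$

*The gradient estimate.* In round $t$, each task uses two fresh batches of size $b_t$, with means $\hat\Phi$ and $\tilde\Phi$, and $b_t$ fresh triples. For one triple, the gradient in $(\vartheta_r,a_r)$ has the form
$$\sum_y\omega_r(y)\,(\Phi(y)-\mathbb E_P\Phi,\ 1).$$
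Here $y$ runs over the six points $z_i,z_i^*$, and the weights satisfy $|\omega_r|\le1$ and are determined by $q_x$. Use $\hat\Phi$ for $\mathbb E_P\Phi$ inside the weights and $\tilde\Phi$ outside them, and average over the triples.

Given the past and $\hat\Phi$, this estimate has mean $\nabla\ell(x')$. The point $x'$ differs from $x$ by the intercept shifts $\langle\vartheta_r,\mathbb E_P\Phi-\hat\Phi\rangle$, so $\mathbb E\|x'-x\|^2\lesssim1/b_t$. By Lemma 7, the conditional covariance is $\preceq CI/b_t$. The estimates are conditionally independent across tasks.

*The iteration.* Let $W$ be the space of arrays with slopes in $V$ and arbitrary zero-sum intercepts. It has dimension at most $\nu+RK$. After each gradient step, project onto the convex subset of $W$ in which every task is within $2\rho$ of its initial value. This subset contains a point within $h\sqrt K$ of the truth. The projection is nonexpansive and factors through the projection onto $W$. So the root mean squared error $e_t$ of the whole array satisfies
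$$e_t\le\kappa e_{t-1}+2h\sqrt K+C\sqrt{(\nu+K)/b_t}.$$
Take $b_t=\lfloor(1-\kappa)\kappa^{t_*-t}n/6\rfloor$ for $t\le t_*$, with $t_*$ as large as possible subject to $b_1\ge1$. If no such $t_*$ exists, $n$ is bounded and the claim is trivial. Otherwise $\kappa^{t_*}\lesssim1/n$, and summing the recursion gives
$$e_{t_*}^2\lesssim Kh^2+(\nu+K)/n .$$
At least $n/6$ observations remain in each task. Using their mean for $\mathbb E_P\Phi$ in the final $q_x$ adds $O(1/n)$ to each expected loss. $\square$

### S.2.8 Proof of Proposition 2

Take $J=\lceil Cn'\rceil$ sources and $\omega\in\{\pm1\}^J$. The target has linear configuration $\{\pm b_\omega\}$, where $b_\omega=\frac12(1,\omega/\sqrt J,0,\dots,0)$. Source $j$ has configuration $\{\pm u_j\}$ if $\omega_j=1$, and $\{0,\pm u_j\}$ otherwise. The $u_j$ are arbitrary unit vectors.

With labels, counting the distinct labels in source $j$ recovers $\omega_j$, except with probability at most $3(1-c_w)^n$. Hence $\mathbb E\|b_{\hat\omega}-b_\omega\|^2\lesssim1/n$. Theorem 2, applied to the target with one candidate, gives risk $O(1/n)$.

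Without labels, take canonical GMMs and independent uniform $u_j$. Write the slopes of a source as $t_ru_j$. The $\chi^2$-divergence of its sample from $\mathcal N(0,I/(2M+1))^{\otimes n'}$ is
$$\mathbb E_{u,u'}\Big[\sum_{r,s}w_rw_s\exp\Big\{\frac{t_rt_s\,u^\top u'}{2M+1}\Big\}\Big]^{n'}-1 .$$
This tends to zero as $p\to\infty$, by bounded convergence. For large $p$, the source data are therefore within total variation $1/10$ of a law that does not depend on $\omega$.

The Varshamov–Gilbert bound provides $e^{cJ}$ target configurations at constant pairwise distance. Their samples have divergence $O(n')$. Lemma 8 gives a constant lower bound when $C$ is large. $\square$

### S.2.9 General lemmas

**Lemma 7.** *Let $u\ne0$ be a quadratic and let $P\in\mathcal G$.*

*(i) If a Gaussian $Q$ has mean, covariance and inverse covariance bounded by constants in Euclidean and operator norm, then $\mathrm{Var}_Q(u)\asymp\|s(u)\|^2$.*

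*(ii) Let $Q$ be a finite mixture of Gaussians with means of norm at most $2M$ and covariances in the convex hull of the $\Sigma_r$. Then*
$$|\mathbb E_Qu-\mathbb E_Pu|\lesssim\|s(u)\|,\qquad\|u\|_Q\asymp\|s(u)\|+|\mathbb E_Pu|,\qquad\mathbb E_Qe^{c|u|/\|u\|_P}\le2.$$
*In particular, $d_P(q,q')\gtrsim d(\theta,\theta')$.*

*(iii) The discriminants of $P$ satisfy $\|q_r\|_P\lesssim1$.*

*(iv) (Carbery and Wright, 2001.) For every Gaussian $Q$ in any dimension, $Q(|u|\le t\|u\|_Q)\le C\sqrt t$ with an absolute constant $C$, provided $\|u\|_Q>0$.*

*Proof.* Under $\mathcal N(\mu,\Sigma)$,
$$\mathbb Eu=\mathrm{tr}(A\Sigma)+u(\mu),\qquad\mathrm{Var}(u)=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+\|\Sigma^{1/2}(b+2A\mu)\|_2^2 .$$
The variance formula gives (i). Since $\Sigma_r^{-1}-\Sigma_s^{-1}=-2(A_r-A_s)$, we have $\|\Sigma_r-\Sigma_s\|_F\le4Mc_\Sigma^2$. The mean formula then gives the first claim in (ii), and the second follows from (i). The third follows from Gaussian hypercontractivity, $\|u\|_{L^j}\le(j-1)\|u\|_{L^2}$ for $j\ge2$, applied to each component.

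For (iii), the quadratic $\log(\phi_r/\phi_s)$ has nonnegative mean under $P_r$ and nonpositive mean under $P_s$. By (ii), its mean under $P$ is bounded. The weights are bounded below, so $\|q_r-q_s\|_P\lesssim1$. Average over $s$. $\square$

**Lemma 8 (Fano's inequality).** *Suppose $\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le I$ for $j\in[F]$, and each decision is successful for at most $F_0<F$ indices. Then the success probability of any procedure, averaged over $j$, is at most $(I+\log2)/\log(F/F_0)$.*

*Proof.* Let $j$ be uniform, and let $a$ be the average success probability. If the data are instead drawn from $\mathbb Q$ independently of $j$, success has probability at most $F_0/F$. The data-processing inequality gives $I\ge a\log(F/F_0)-\log2$. $\square$
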